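# A Square-Root Law for Variable Packet Length in Wireless Feedback Control of Unstable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the wireless networked control system (WNCS) of Huang, Liu, Li, Savkin and Vucetic, in which a longer control packet is more reliable but arrives later. They reported a simulated cost reduction of 22% from adapting the packet length. We determine how large the reduction can be for open-loop unstable, one-step controllable plants with positive definite noise and cost matrices. Let $J_{\rm fix}$ be the cost of the best fixed length. Up to logarithmic factors and a plant-dependent constant, no causal policy on any channel costs less than $\sqrt{J_{\rm fix}}$, and a two-length policy attains this on explicit channels. If the dominant eigenvalues are semisimple, the exact extremal order is $\sqrt{J_{\rm fix}\ln J_{\rm fix}}$. For such plants the square root also occurs on exponential error curves $g(l)=cq^l$ with $c>1$. As the plant approaches the stability boundary, the optimal cost has order $\sqrt{J_{\rm fix}}(\ln J_{\rm fix})^{1+\log_2c}$, and it is attained by roughly doubling the length after each failure. In this regime we also find the penalty for using only a fixed number of lengths.

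## I. Introduction

In industrial wireless control, the channel code is part of the feedback loop. Redundancy protects a control packet, but an unstable plant keeps diverging while the packet is sent. In [2] and [3], this tradeoff was studied for estimation and control with a fixed code length. In [4], a threshold rule was shown to minimize the average age of information (AoI) when two transmission rates are available. In [5], fixed transmission times were shown to be optimal or order-optimal in certain regimes of an AoI–power tradeoff. In [6], conditions for the optimality of a constant length without feedback were derived, and an example was given in which a periodic schedule lowers an exponential AoI cost by about 20%.

The closest work is [1], where the length of each control packet was chosen by solving a semi-Markov decision process (semi-MDP). It was proved there that adaptation can stabilize a plant exactly when some fixed length can. The benefit of adaptation therefore lies entirely in the cost, and it was assessed in one numerical example. To our knowledge, neither [1] nor later work determines how large this benefit can be, or whether it is bounded.

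We answer this question in the model of [1], for unstable plants with positive definite noise and cost matrices. The contributions are as follows.

1) We prove that adaptation can at best take the square root of the cost, up to logarithmic factors. The bound covers state-dependent lengths and nonlinear control laws. We construct channels on which two lengths attain it. The logarithmic factor is sharp when the dominant eigenvalues are semisimple, and the leading constant is sharp for scalar plants.

2) For semisimple dominant eigenvalues, we characterize the channels on which the gain is unbounded near the stability boundary. They are exactly those whose best error exponent per slot, assumed positive and finite, is not attained at any finite length.

3) For the same plants and a class of exponential error curves containing the one in [1], we find the optimal cost near the boundary to within a constant factor. We also find the leading term of the logarithmic penalty for using only $M$ lengths.

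## II. System Model

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$
where $x_t\in\mathbb R^n$ and the $w_t$ are independent $\mathcal N(0,R)$ vectors. The average cost is
$$J=\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb E[x_t^\top Qx_t].$$

**Assumption 1.** $Q$ and $R$ are positive definite, $A+BK=0$ for some $K$, and $r\triangleq\rho^2(A)>1$, where $\rho$ is the spectral radius.

Let $m$ be the largest size of a Jordan block whose eigenvalue has modulus $\rho(A)$, and let $\nu=2m-2$. Thus $m=1$ means that the dominant eigenvalues are semisimple, as they are for every diagonalizable $A$. The *normalized scalar plant* has $n=1$ and $Q=R=1$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. Until Section V, these depend only on $(A,Q,R)$. We write $|\cdot|$ for the Euclidean norm and $a_+=\max(a,0)$.

### A. Controller-Side Operation

Packets are sent back to back, and their outcomes are known to the controller. At the start of each packet, a *causal policy* chooses a length $l\in\mathbb N=\{1,2,\dots\}$ and a control vector. Both may be randomized and may depend on all states and outcomes observed so far. Given this information, the packet fails with probability $g(l)$, independently of the disturbances. We call $g:\mathbb N\to[0,1]$ the *channel*. As in [1], quantization is neglected, and packets are neither aborted nor combined.

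All policies that we construct use the predictive law of [1]: a packet started at time $t$ carries $KA^{l-1}x_t$. The lower bounds do not assume this law.

### B. Actuator-Side Operation

If a packet started at time $t$ succeeds, its vector is applied in slot $t+l-1$. The input is zero in all other slots.

Under the predictive law, a success sets the AoI at time $t+l$ to $l$. If the lengths depend only on past outcomes, the expected cost of a slot with AoI $d\ge1$ is [1]
$$f(d)=\sum_{j<d}\operatorname{Tr}\big(QA^jR(A^j)^\top\big)\asymp d^\nu r^d.\tag{1}$$
The estimate follows from $Q,R\succ0$ and $\|A^j\|^2\asymp(j+1)^\nu r^j$.

## III. Cost of Control with Variable-Length Packets

### A. Problem Formulation

Let $J_l$ be the cost of the fixed length $l$ under the predictive law, and let $J_{\rm fix}=\inf_lJ_l$. Let $J_{\rm var}$ be the optimal cost under that law when the lengths may depend on past outcomes. This is the value of the semi-MDP of [1].

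Let $J^*(\mathcal L)$ be the infimum of the cost over all causal policies with lengths in $\mathcal L$, and put
$$J^*=J^*(\mathbb N),\qquad J^{(M)}=\inf_{|\mathcal L|\le M}J^*(\mathcal L).$$
Then $J^*\le J_{\rm var}\le J_{\rm fix}$. Our problem is to find how far apart these costs can be.

Define
$$\theta(l)=g(l)r^l,\qquad G_l=\frac{r^l-1}{r-1},\qquad W_l=\frac{G_l}{(1-\theta(l))_+},\qquad W(\mathcal L)=\inf_{l\in\mathcal L}W_l,$$
where $W_l=\infty$ if $\theta(l)\ge1$. By [1, Theorem 1], $J_l<\infty$ iff $\theta(l)<1$. We call such a length *stabilizing*, and assume throughout that one exists.

### B. Restart Policies

A *restart policy* is a sequence $(l_1,l_2,\dots)$ that is eventually constant at a stabilizing length. It uses $l_i$ after $i-1$ consecutive failures, and returns to $l_1$ after each success. Put
$$T_i=\sum_{j\le i}l_j,\qquad P_i=\prod_{j\le i}g(l_j),\qquad \Theta_i=P_ir^{T_i}=\prod_{j\le i}\theta(l_j).$$
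A *cycle* runs from one success to the next. Let $T$ be its duration and $D$ the length of its last packet. Then
$$U\triangleq\mathbb E\sum_{t<T}r^t=\sum_{i\ge1}\Theta_{i-1}G_{l_i}.$$

The pairs $(T,D)$ of successive cycles are i.i.d. A cycle starts with AoI $D'$, the value of $D$ in the preceding cycle, which is independent of $T$. The renewal-reward theorem [7] gives
$$J=\frac{\mathbb E\sum_{t<T}f(D'+t)}{\mathbb ET}.\tag{2}$$
Similar formulas for open-loop schedules appear in [6].

For a fixed stabilizing length, $\mathbb ET=l/(1-g(l))\asymp l$, since $g(l)<1/r$. Hence
$$J_l\asymp\frac1l\sum_{i\ge1}g(l)^{i-1}(il)^\nu r^{(i+1)l}\asymp\frac{l^{\nu-1}r^{2l}}{(1-\theta(l))^{\nu+1}}.\tag{3}$$
For $m=1$, (1)–(3) give
$$J\lesssim\mathbb E[r^D]\,U,\qquad J_l\asymp W_l\,G_l/l.\tag{4}$$
For the normalized scalar plant, $f(d)=G_d$, and (2) becomes
$$J+\frac1{r-1}=\frac{\mathbb E[r^D]\,U}{(r-1)\,\mathbb ET},\qquad J_l+\frac1{r-1}=\frac{G_l}{l}\Big(W_l+\frac1{r-1}\Big).\tag{5}$$

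**Remark 1.** A fixed length pays the factor $r^l$ twice. Each cycle starts with AoI $l$ and then lasts at least $l$ slots. If long packets are sent only after many short ones have failed, then $\mathbb E[r^D]$ can stay bounded and one factor disappears.

### C. Lower Bounds for Causal Policies

By the Jordan form, there is a complex $m\times n$ matrix $S$ of rank $m$ such that
$$SA=\Lambda S,\qquad\Lambda=\lambda(I+N),\qquad|\lambda|^2=r,$$
where $N$ is the upper shift matrix. Put $y_t=Sx_t$, $\omega_t=Sw_t$ and $e_l=\sum_{j<l}\Lambda^{l-1-j}\omega_j$. Then $|y_t|^2\lesssim x_t^\top Qx_t$.

The first lemma is the usual average-cost inequality for semi-MDPs [7]. We include a proof because the states and lengths are unbounded.

**Lemma 1.** Let $V:\mathbb C^m\to[0,\infty)$ be Borel with at most quadratic growth. Suppose that, for all $y,z\in\mathbb C^m$ and $l\in\mathcal L$,
$$\sum_{j<l}\mathbb E|\Lambda^jy+e_j|^2+g(l)\,\mathbb EV(\Lambda^ly+e_l)+(1-g(l))\,\mathbb EV(z+e_l)\ge V(y)+\mu l.\tag{6}$$
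Then every causal policy with lengths in $\mathcal L$ has $\limsup_\tau\tau^{-1}\sum_{t<\tau}\mathbb E|y_t|^2\ge\mu$.

*Proof.* We may assume that the limsup is finite. Then every $\mathbb E|y_t|^2$ is finite, and $\mathbb E|y_\tau|^2$ is bounded along a subsequence.

Condition on the information at the start of a packet, including its length and content. The left side of (6) is the expected sum of $|y_t|^2$ over the packet plus the expected value of $V$ after it. Here $z$ is determined by the current state and the control vector.

Let $\sigma\le\tau$ be the starting time of the packet that occupies slot $\tau$. Whether a packet ends before slot $\tau$ is known at its start. We can therefore sum (6) over these packets and telescope:
$$\mathbb E\sum_{t<\sigma}|y_t|^2+\mathbb EV(y_\sigma)\ge\mu\,\mathbb E\sigma.$$

No input acts in slots $\sigma,\dots,\tau-1$, and their disturbances are independent of the information at the start of that packet. Since $\sup_j\|\Lambda^{-j}\|<\infty$ and $\mathbb E|e_j|^2\gtrsim j$,
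$$\mathbb E|y_\tau|^2\gtrsim\mathbb E|y_\sigma|^2+\mathbb E(\tau-\sigma).$$
Thus $\mathbb EV(y_\sigma)$ and $\tau-\mathbb E\sigma$ are bounded along the subsequence. Dividing by $\tau$ proves the lemma. ∎

The second lemma reduces (6) to a deterministic inequality. It uses
$$\zeta=\sum_{j\ge0}\Lambda^{-j-1}\omega_j,$$
the classical limit variable of an explosive autoregression [8]. Adding it to the state is in the spirit of information relaxation [9]. Its last coordinate $\zeta_m$ is a nonzero centered Gaussian variable, so $p\triangleq\frac12\Pr(|\zeta_m|\ge1)>0$. By symmetry and $\max(|a+\zeta_m|,|a-\zeta_m|)\ge|\zeta_m|$,
$$\Pr(|a+\zeta_m|\ge1)\ge p\quad\text{for all }a\in\mathbb C.\tag{7}$$

**Lemma 2.** Let $\Phi:\mathbb C^m\to[0,\infty)$ be Borel with at most quadratic growth, and let $\Phi_l=\inf\{\Phi(\xi):|\xi_m|^2\ge r^l\}$. Let $0\le\hat g(l)\le g(l)$. Suppose that, for all $\xi$ and all $l\in\mathcal L$,
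$$\Phi(\xi)+\mu l\le|\Lambda^l\xi|^2+\hat g(l)\Phi(\Lambda^l\xi)+p\,(1-\hat g(l))\Phi_l.\tag{8}$$
Then $J^*(\mathcal L)\gtrsim\mu$.

*Proof.* Let $V(y)=\mathbb E\Phi(y+\zeta)$. We have $\Lambda^l\zeta=e_l+\zeta'$, where $\zeta'$ is a copy of $\zeta$ independent of $e_l$. Together with (7), this gives
$$\mathbb EV(z+e_l)=\mathbb E\Phi(z+\Lambda^l\zeta)\ge p\,\Phi_l\quad\text{for every }z.$$
The two terms containing $V$ on the left of (6) therefore sum to at least
$$\hat g(l)\,\mathbb E\Phi(\Lambda^l(y+\zeta))+p\,(1-\hat g(l))\Phi_l.$$
Also,
$$\mathbb E|\Lambda^l(y+\zeta)|^2\le\|\Lambda\|^2\big(\mathbb E|\Lambda^{l-1}y+e_{l-1}|^2+\mathbb E|\zeta|^2\big).$$

Take expectations in (8) at $\xi=y+\zeta$. It follows that $V/\|\Lambda\|^2$ satisfies (6) with constant $\mu/\|\Lambda\|^2-\mathbb E|\zeta|^2$. Lemma 1 gives $\mu\lesssim1+J^*(\mathcal L)$. Finally, every policy costs at least $\operatorname{Tr}(QR)>0$. ∎

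## IV. Largest Gain over All Channels

### A. Converse Bound

**Theorem 1 (Square-root bound).** Under Assumption 1, every channel with a stabilizing length satisfies
$$J_{\rm fix}\lesssim(J^*)^2\big(\ln(2+J^*)\big)^{2m-3},\tag{9}$$
with a constant independent of the channel. For the normalized scalar plant,
$$J_{\rm fix}+\frac1{r-1}\le\Big(J^*+\frac1{r-1}\Big)\frac{J^*}{\log_r(1+(r-1)J^*)}.\tag{10}$$

*Proof.* **The case $m=1$.** Take any finite $W$ with $0\le W\le W(\mathcal L)$. Then $W\le G_l+\theta(l)W$ for every $l\in\mathcal L$. With $V(y)=W|y|^2$, the left side of (6) is at least
$$(G_l+\theta(l)W)|y|^2+WG_l\,\mathbb E|\omega_0|^2\ge V(y)+lW\,\mathbb E|\omega_0|^2.$$
Lemma 1 yields
$$J^*(\mathcal L)\gtrsim W(\mathcal L),\tag{11}$$
with constant $1$ for the normalized scalar plant.

Now let $l$ attain $W=W(\mathbb N)$. Such an $l$ exists because $W_l\ge G_l\to\infty$. Since $G_l\le W$ and $x/\log_r(1+(r-1)x)$ is increasing,
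$$\frac{G_l}l=\frac{G_l}{\log_r(1+(r-1)G_l)}\le\frac W{\log_r(1+(r-1)W)}.$$
Substituting into (4) and (5), and using (11), proves (9) and (10).

**The case $m\ge2$.** Put $\hat g(l)=\min(g(l),r^{-l})$ and $\hat\theta(l)=\min(\theta(l),1)$. Define
$$\Phi(\xi)=\inf_{(l_i)}\ \sum_{i\ge1}\Big(\prod_{j<i}\hat g(l_j)\Big)|\Lambda^{T_i}\xi|^2,$$
where the infimum is over the countably many restart sequences. This function is Borel, homogeneous of degree two, and of at most quadratic growth. Prepending $l$ to a sequence shows that
$$\Phi(\xi)\le|\Lambda^l\xi|^2+\hat g(l)\Phi(\Lambda^l\xi).$$
Let $Z=\inf_{|\xi_m|=1}\Phi(\xi)\ge r$. Then $\Phi_l=r^lZ$, so $(1-\hat g(l))\Phi_l\ge(r-1)lZ$. Lemma 2 gives $J^*\gtrsim Z$.

It remains to extract a good fixed length. Choose $\xi$ with $|\xi_m|=1$ and a sequence whose sum is at most $2Z$. With $\chi(t)=|(I+N)^t\xi|^2$ and $\hat\Theta_i=\prod_{j\le i}\hat\theta(l_j)$, this says
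$$\sum_{i\ge1}\hat\Theta_{i-1}\,r^{l_i}\chi(T_i)\le2Z.\tag{12}$$

The last coordinate of $(I+N)^t\xi$ has modulus $1$. The first is a polynomial in $t$ of degree $m-1$, whose leading coefficient has modulus $1/(m-1)!$. If its roots are $z_1,\dots,z_{m-1}$, then
$$\chi(t)\gtrsim\big(1+\min_j|t-\operatorname{Re}z_j|\big)^\nu.$$
Since $2\nu/(\nu+1)>1$, we obtain, uniformly in $\xi$,
$$\sum_{t\ge1}\chi(t)^{-2/(\nu+1)}\lesssim1.\tag{13}$$

Let $k$ be the first index with $\hat\Theta_k<1/2$. Then $\sum_{i\le k}(1-\hat\theta(l_i))\ge1-\hat\Theta_k>1/2$. The $T_i$ are distinct, so (13) gives an $i\le k$ with
$$1-\hat\theta(l_i)\gtrsim\chi(T_i)^{-2/(\nu+1)}.$$
This $l_i$ is stabilizing. Since $\hat\Theta_{i-1}\ge1/2$, (12) gives $r^{l_i}\chi(T_i)\le4Z$. By (3) and $\chi\ge1$,
$$J_{\rm fix}\lesssim l_i^{\nu-1}r^{2l_i}\chi(T_i)^2\le(\log_r4Z)^{\nu-1}(4Z)^2.$$
Together with $Z\lesssim J^*$, this proves (9). ∎

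### B. Two-Length Packet Transmission Policy

**Theorem 2 (Tightness).** Fix a plant satisfying Assumption 1. For an integer $L\ge2$, consider the strictly decreasing channel
$$g(l)=\begin{cases}r^{-l},&l<L,\\ r^{-2l},&l\ge L.\end{cases}$$
Let $J$ be the cost of the restart policy that makes $2L$ attempts with length $1$ and then uses length $L$. As $L\to\infty$, we have $J\to\infty$ and
$$J_{\rm fix}\gtrsim J^2/(\ln J)^{2m-1}.$$
For the normalized scalar plant, $J_{\rm fix}\sim J^2/\log_rJ$.

*Proof.* Only the lengths $l\ge L$ are stabilizing, so (3) gives $J_{\rm fix}\asymp L^{\nu-1}r^{2L}$.

A cycle reaches the long packets with probability $r^{-2L}$. Hence $\mathbb E[D^\nu r^D]\le r+L^\nu r^{-L}\lesssim1$. Moreover,
$$\mathbb E\sum_{t<T}(1+t)^\nu r^t\le(2L)^{\nu+1}+G_L\sum_{i\ge0}r^{-iL}\big((i+3)L\big)^\nu\lesssim L^\nu r^L.$$
Since $D'+t\le D'(1+t)$, (1) and (2) give $J\lesssim L^\nu r^L$. Thus $J^2\lesssim L^{\nu+1}J_{\rm fix}$. Theorem 1 and $J\ge J^*$ give $\ln J\gtrsim L$ for large $L$, which proves the first claim.

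For the scalar plant, $\mathbb E[r^D]\to r$, $\mathbb ET\to r/(r-1)$ and $U=2L+W_L\sim G_L$. By (5), $J\sim G_L$. Since $G_l/l$ increases and $W_l\ge G_l$, (5) also gives $J_{\rm fix}\sim G_L^2/L$. ∎

**Remark 2.** The exponent $2$ in (9) is therefore sharp for every plant considered. For $m=1$, the smallest attainable cost has order exactly $\sqrt{J_{\rm fix}\ln J_{\rm fix}}$, and for scalar plants (10) is asymptotically an equality on these channels. For $m\ge2$, our two bounds differ by a power of the logarithm.

## V. Gain near the Stability Boundary

The channels of Theorem 2 are designed for the plant. We now fix the channel and assume
$$q\triangleq\inf_lg(l)^{1/l}\in(0,1).$$
Throughout this section, $A=\sqrt r\,A_0$, where $A_0,B,Q,R$ are fixed, $\rho(A_0)=1$, Assumption 1 holds, and **$m=1$**. A stabilizing length exists iff $qr<1$, and all limits are taken as $r\uparrow1/q$. Write
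$$\varepsilon=-\ln(qr),\qquad\varphi(l)=\ln\frac{g(l)}{q^l}\ge0,\qquad\text{so that}\quad\ln\theta(l)=\varphi(l)-\varepsilon l.$$
The constants in Sections III and IV are uniform for $r$ in compact subsets of $(1,\infty)$. From now on, constants may also depend on $g$, but not on $\varepsilon$.

### A. General Channels

**Theorem 3 (Bounded or unbounded gain).** In the setting of this section:

(i) If $g(l)=q^l$ for some $l$, then $J^*\asymp J_{\rm fix}\asymp1/\varepsilon$.

(ii) Otherwise, there are two-length restart policies whose cost $J$ satisfies $J_{\rm fix}/J\to\infty$.

(iii) If in case (ii) the sequence $g$ is log-concave, then $J^*$, $J_{\rm var}$ and $J^{(2)}$ all equal $J_{\rm fix}^{1/2+o(1)}$.

*Proof.* (i) For every $l$ we have $1-\theta(l)\le\varepsilon l$ and $G_l\ge l$. So (11) gives $J^*\gtrsim1/\varepsilon$. A length with $\varphi(l)=0$ has $J_l\lesssim1/\varepsilon$.

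(ii) Fix $\eta>0$. Since $\inf_s\varphi(s)/s=0$, there is an $s$ with $g(s)<1$ and $\varphi(s)\ln(1/q)\le\eta\ln(1/g(s))$. Given a stabilizing $l$, make
$$k=\lceil l\ln r/\ln(1/g(s))\rceil$$
attempts with length $s$, and then use $l$. We have $\mathbb E[r^D]\le r^s+1$ and $U\le e^{k\varphi(s)}(kG_s+W_l)$. Also $k\varphi(s)\le\eta l+\varphi(s)$ and $l\le W_l$. By (4),
$$J\le C_\eta\,e^{\eta l}\,W_l,\tag{14}$$
where $C_\eta$ is independent of $l$ and $\varepsilon$.

Every $\varphi(l)$ is positive, so the least stabilizing length $l_0$ tends to infinity. Take $l\ge l_0$ to be the best fixed length, and take $\eta<\ln(1/q)$. Then (4) and (14) give $J_{\rm fix}/J\gtrsim r^le^{-\eta l}/(C_\eta l)\to\infty$.

(iii) The sequence $\psi=\ln\theta$ is concave. We have $\psi(l_0)<0$, and $\psi(1)\ge\varphi(1)/2$ for small $\varepsilon$. Therefore
$$\psi(l_0+1)\le\psi(l_0)+\frac{\psi(l_0)-\psi(1)}{l_0-1}\le-\frac{\varphi(1)}{2l_0}.$$
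Hence $W_{l_0+1}\lesssim l_0r^{l_0}$. Since $\eta$ in (14) is arbitrary, two-length restart policies achieve $r^{(1+o(1))l_0}$. On the other hand, (3) gives $J_{\rm fix}\gtrsim r^{2l_0}/l_0$. This proves the upper bounds, and Theorem 1 gives the lower bound. ∎

### B. Length-Doubling Packet Transmission Policy

We now consider channels satisfying, for some $c>1$,
$$g(l)>q^l\ \text{ for all }l,\qquad g(l)=c\,q^l\big(1+O(1/l)\big).\tag{15}$$
The channel of [1] has $c=1.6$ and $q=0.5$.

Another example is a random binary linear code on an erasure channel, the scheme evaluated in [2]. Suppose it has $k\ge2$ information bits, sends one coded bit per slot, and sees erasure probability $\delta<1$. The time to reach full rank is a sum of independent geometric variables with failure probabilities $\delta+(1-\delta)2^{-j}$, $1\le j\le k$. Let $Y\ge1$ be the sum of those with $j\ge2$, and let $q=(1+\delta)/2$. Then $g(l)/q^l=\mathbb E\,q^{-\min(Y,l)}$. This exceeds $1$ and increases exponentially fast to a finite limit, so (15) holds.

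For these channels, (11) is not tight. A long packet sent too early leaves a large AoI, whereas waiting with short packets increases the second moment. The next lemma turns this conflict into a lower bound.

**Lemma 3.** Let $0<\eta<1$, and let $\gamma:[0,\infty)\to[0,(1-\eta)\ln r]$ be nonincreasing and integrable. Suppose that
$$\int_l^{2l}\gamma(t)\,dt\le(\ln\theta(l))_+\quad\text{for all }l\in\mathcal L.\tag{16}$$
Then
$$J^*(\mathcal L)\ge\kappa_\eta\,W(\mathcal L)\exp\int_0^\infty\gamma(t)\,dt,$$
where $\kappa_\eta>0$ is independent of $\gamma$, $\mathcal L$ and $\varepsilon$.

*Proof.* Take any finite $W$ with $0<W\le(r-1)W(\mathcal L)$. Let $\kappa=p(1-r^{-\eta})/2$, and define $b>0$ by $r^{-\eta b}=\kappa$. For real $d$, put
$$v(d)=W\exp\int_{d_+}^\infty\gamma(t)\,dt,\qquad h(d)=r^dv(d+b).$$
The upper bound on $\gamma$ gives
$$h(d+s)\ge r^{\eta s}h(d)\quad\text{for }s\ge0.\tag{17}$$
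We apply Lemma 2 with $\Phi(\xi)=h(\log_r|\xi|^2)$, $\Phi(0)=0$ and $\hat g(l)=\min(g(l),r^{-\eta l})$. Since $v$ is bounded, $\Phi$ has quadratic growth. Also $\Phi_l=h(l)$ and $p(1-\hat g(l))\ge2\kappa$.

We claim that, for all real $d$ and all $l\in\mathcal L$,
$$h(d)\le r^{d+l}+\hat g(l)h(d+l)+\kappa h(l).\tag{18}$$
If $d\le l-b$, then (17) gives $h(d)\le\kappa h(l)$. Otherwise let $a=d+b>l$. It suffices to show that
$$v(a)\le r^l+\hat g(l)r^l\,v(a+l).$$

- If $\theta(l)\ge1$, then $\ln\frac{v(a)}{v(a+l)}\le\int_l^{2l}\gamma\le\min\{\ln\theta(l),(1-\eta)l\ln r\}=\ln(\hat g(l)r^l)$.
- If $\theta(l)<1$, then $\hat g(l)=g(l)$, and (16) forces $\gamma=0$ on $(l,\infty)$. Thus $v(a)=v(a+l)=W$, and $W(1-\theta(l))\le(r-1)G_l\le r^l$.

This proves (18). By (17), $h(l)\ge\eta l\,h(0)\ln r$. Hence (8) holds with $\mu=\kappa\eta\,h(0)\ln r$. Finally, $h(0)=v(b)\ge r^{-b}W\exp\int_0^\infty\gamma$. ∎

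**Theorem 4 (Exponential channels).** In the setting of this section, assume (15) and let $\beta=\log_2c$. Then
$$J^*\asymp J_{\rm var}\asymp\sqrt{J_{\rm fix}}\,(\ln J_{\rm fix})^{1+\beta}.$$
This order is attained by the restart policy $l_i=\min(2^{i-1}+b,\ \bar l)$, for a suitable constant $b$ and a suitable $\bar l=(\ln c)/\varepsilon+O(1)$.

*Proof.* **Fixed lengths.** Let $\varphi_0=\inf_l\varphi(l)$, so that $0<\varphi_0\le\ln c$. Put $L=(\ln c)/\varepsilon$ and $L'=\varphi_0/\varepsilon$. By (15), $|\varphi(l)-\ln c|\le C_0/l$ for some $C_0>0$. Every stabilizing length exceeds $L'$. With $b_0=C_0/\varphi_0$, every $l\ge L'$ satisfies
$$|\ln\theta(l)+\varepsilon(l-L)|\le b_0\varepsilon.$$
So a stabilizing length has $l>L-b_0$ and $1-\theta(l)\le\varepsilon(l-L+b_0)$. Since $r^x/x\gtrsim1$ for $x>0$, it has $W_l\gtrsim Lr^L$. Conversely, $\bar l=\lceil L+b_0\rceil+1$ has $\theta(\bar l)\le e^{-\varepsilon}$. Using (4), we conclude that
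$$W(\mathbb N)\asymp W_{\bar l}\asymp Lr^L,\qquad J_{\rm fix}\asymp r^{2L}.\tag{19}$$
It remains to show that the optimal cost has order $L^{1+\beta}r^L$.

**Achievability.** Choose $b\in\mathbb N$ with $cq^b<1/2$. Then $cr^{-b}\le1/2$ for small $\varepsilon$. Let $k$ be the number of indices with $l_i<\bar l$, so that $c^k\lesssim L^\beta$.

Since $\sum_{i\le k}1/l_i\le2$, we have $\Theta_i\lesssim c^i$ for $i\le k$. For $i\le k+1$ we also have $l_i-T_{i-1}\le b+1-b(i-1)$. Therefore
$$\mathbb E[r^D]\le\sum_{i\le k+1}\Theta_{i-1}r^{l_i-T_{i-1}}\lesssim\sum_{i\ge0}(cr^{-b})^i\lesssim1.$$
Moreover, $U\lesssim c^k(kG_{\bar l}+W_{\bar l})\lesssim L^{1+\beta}r^L$. Now (4) gives the upper bound.

**Converse.** Choose a constant $a$ so large that $\beta/a\le\frac12\ln r$ and
$$\beta\ln\frac{2l+a}{l+a}\le\varphi(l)\quad\text{for all }l.\tag{20}$$
To see that this is possible, note that the left side is at most $\ln c-\beta a/(2(l+a))$. This proves (20) when $l,a\ge4C_0/\beta$. The left side is also at most $\beta l/a$, which handles the finitely many remaining $l$ when $a$ is large.

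Let $\gamma(t)=\beta(1-t/L')_+/(t+a)$. By (20) and $\varphi(l)/L'\ge\varepsilon$,
$$\int_l^{2l}\gamma\le\varphi(l)(1-l/L')_+\le(\ln\theta(l))_+.$$
Also $\int_0^\infty\gamma\ge\beta\ln(1+L'/a)-\beta$. Lemma 3 with $\eta=1/2$, together with (19), gives $J^*\gtrsim L^{1+\beta}r^L$. ∎

**Remark 3.** Doubling is a standard device in online algorithms [10]. Here a counter of consecutive failures comes within a constant factor of every causal policy. For the channel of [1], the exponent $1+\beta$ is about $1.678$.

### C. Policies with $M$ Packet Lengths

As noted in [1], a variable length must be announced in the packet header. A header of fixed size supports only a fixed number of lengths.

**Theorem 5 ($M$-length scenario).** Under the hypotheses of Theorem 4, for each fixed $M\ge2$,
$$J^{(M)}=\sqrt{J_{\rm fix}}\ \exp\Big[(M+o(1))\,(\ln c)^{1-1/M}\big(\tfrac12\ln J_{\rm fix}\big)^{1/M}\Big].$$
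A restart policy attains this expression.

*Proof.* Let $X=\big(L\ln r\,(\ln c)^{M-1}\big)^{1/M}$. By (19), the claim is that $J^{(M)}=r^Le^{(M+o(1))X}$. Note that $\ln L=o(X)$.

**Achievability.** Use the lengths
$$s_j=\Big\lceil\frac X{\ln r}\Big(\frac X{\ln c}\Big)^{j-1}\Big\rceil\quad(1\le j<M),\qquad s_M=\bar l,$$
in this order. For $j<M$, make $k_j=\lceil s_{j+1}\ln r/\ln(1/g(s_j))\rceil$ attempts with length $s_j$. Since $\ln(1/g(s_j))\sim s_j\ln r$, we have $k_j\sim X/\ln c$.

Length $s_{j+1}$ is reached with probability at most $r^{-s_{j+1}}$. Hence $\mathbb E[r^D]\le r^{s_1}+M-1=e^{X+O(1)}$. Every $\Theta_i$ is at most
$$\exp\sum_{j<M}k_j\varphi(s_j)=e^{(M-1+o(1))X}.$$
Thus $U\le e^{(M-1+o(1))X}\big(1+\sum_jk_j\big)W_{\bar l}$. The upper bound follows from (4) and (19).

**Converse.** Fix $0<\eta<1/2$. Choose a constant $a\ge\ln c/\ln r$ such that
$$\frac{\varphi(l)}l\ge\frac{(1-\eta)\ln c}{l+a}\quad\text{for all }l.$$
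This is possible because $\varphi$ is positive and tends to $\ln c$. Call $l$ *short* if $l+a\le\eta L$. Since $\varepsilon=(\ln c)/L$, a short length satisfies
$$\frac{\ln\theta(l)}l\ge\frac{(1-2\eta)\ln c}{l+a}>0.\tag{21}$$

Let $\mathcal L=\{s_1<s_2<\cdots\}$ have at most $M$ elements. By (11), we may assume that one of them is stabilizing. The number $k$ of its short elements is then at most $M-1$, and $s_{k+1}$ exists. Put $a_j=s_j+a$ and
$$\gamma(t)=(1-2\eta)\begin{cases}\ln r,&0\le t<s_1,\\ (\ln c)/a_j,&s_j\le t<s_{j+1},\ 1\le j\le k,\\ 0,&t\ge s_{k+1}.\end{cases}$$
This function is nonincreasing. Condition (16) follows from (21) for the short elements, and its left side is zero for the others. By the arithmetic–geometric mean inequality,
$$\frac1{1-2\eta}\int_0^\infty\gamma=a_1\ln r+\ln c\sum_{j=1}^k\frac{a_{j+1}}{a_j}-O(1)\ge(k+1)\big(a_{k+1}\ln r\,(\ln c)^k\big)^{1/(k+1)}-O(1).$$

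If $k=M-1$, then $s_{k+1}$ is the stabilizing element, so $a_{k+1}\ge L-b_0$. The last expression is then at least $(M-o(1))X$. If $k\le M-2$, then $a_{k+1}>\eta L$, so it is at least a constant times $L^{1/(M-1)}$, which eventually exceeds $MX$.

Both estimates are uniform in $\mathcal L$. Lemma 3 with parameter $2\eta$, together with (19), gives
$$\ln J^{(M)}\ge L\ln r+(1-2\eta)(M-o(1))X.$$
Letting $\eta\downarrow0$ finishes the proof. ∎

**Remark 4.** One header bit already gives the exponent $1/2$. However, no fixed number of lengths comes within a constant factor of the optimum. The doubling policy does so with $O(\ln\ln J_{\rm fix})$ lengths.

## VI. Numerical Results

We use the normalized scalar plant and the channel $g(l)=0.8\times0.5^{l-1}$ of [1], whose stability boundary is $A=\sqrt2$. The table evaluates the closed forms (5) and the lower bound $J^*\ge W(\mathbb N)$. The restart sequences are illustrative and have not been optimized. In each, the last length is repeated until a success.

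| $A$ | $J_{\rm fix}$ | Restart sequence | Its cost | Lower bound on $J^*$ |
|---|---|---|---|---|
| 1.20 | 18.0 | 2, 2, 2, 3 | 15.8 | 11.2 |
| 1.35 | $3.7\times10^3$ | 2, 3, 4, 7 | $1.6\times10^3$ | $4.8\times10^2$ |
| 1.40 | $3.3\times10^{14}$ | 2, 3, 5, 8, 14, 25 | $7.8\times10^9$ | $6.1\times10^8$ |

At $A=1.2$, the value used in [1], no causal policy can save more than 38%. At $A=1.4$, six lengths reduce the cost by a factor of more than $4\times10^4$. As Theorem 1 requires, a large gain occurs only when the optimal cost is itself large.

## VII. Conclusions

For the unstable plants of Assumption 1, we have shown that packet-length adaptation can reduce the control cost to the square root of the best fixed-length cost and no further, up to logarithmic factors. For semisimple dominant eigenvalues and the exponential channels (15), length doubling is order-optimal near the stability boundary, and we have determined the penalty for a fixed number of lengths. The exact logarithmic factor for nontrivial dominant Jordan blocks remains open.
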